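# Nonreflexive Banach Spaces Whose Unit Ball Has Henig Efficient Points for Every Closed Pointed Convex Cone with a Base

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonempty weakly countably compact set has a Henig efficient point for every closed pointed convex cone with a base. We show that the converse fails for bounded closed convex sets in every nonreflexive Banach space that contains a nonseparable weakly compact set. In $c_0(I)$ with $I$ uncountable, and in nonseparable $L_1(\mu)$ with $\mu$ a probability measure, the counterexample can be the unit ball of an arbitrarily small renorming. Moreover, every Banach space is isometric to a 1-complemented subspace of a space whose unit ball has Henig efficient points for all such cones. In these examples, the functionals that attain their supremum contain an open set which is dense in every total convex subset of the dual. An application to cone-Henig subdifferentials is given.

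**Keywords:** Henig efficiency; Weak compactness; James' theorem; Renorming; Subdifferential.

**MR Subject Classification:** 90C29, 90C48, 46B03, 46B26

## 1. INTRODUCTION

Existence theorems for proper efficient points in the sense of Henig [1] usually rest on compactness. In his study of cone-Henig subdifferentials, Yu [2, Theorem 2.1] proved that a nonempty weakly countably compact set has a Henig efficient point. His hypothesis does not involve the order, so one set serves for all ordering cones and all their bases. It is natural to ask whether such a conclusion forces weak compactness. In incomplete normed spaces it does not, because of an example of James [3]. We study the question for closed convex sets in Banach spaces.

Other existence results relax compactness by tying their assumptions to the order. For a cone with a bounded base, the Bishop–Phelps theorem [4] covers all bounded closed convex sets. García-Castaño and Melguizo-Padial [5] use weak compactness of a single section of the set. Han [6] needs no compactness, but works with improvement sets that stay away from the origin.

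The known variants of James' theorem [7] suggest that compactness should be necessary. A convex set has a Henig efficient point exactly when some functional with positive infimum on the base attains its minimum on the set. Attainment by suitable one-sided families of functionals already implies weak compactness: see Cascales, Orihuela and Pérez [8], Orihuela [9], and the theorem of Delbaen–Orihuela and Pérez-Aros–Thibault presented in [10]. In the other direction, Acosta and Ruiz Galán [11] renormed every Banach space so that the norm-attaining functionals have an interior point. That is not enough here, since we must meet every dual cone, including those with empty interior.

The aim of this paper is to construct bounded closed convex sets that are not weakly compact and yet have Henig efficient points for every closed pointed convex cone with a base. They also have minimal points for every closed pointed convex cone. Such sets exist in each nonreflexive Banach space containing a nonseparable weakly compact set (Theorem 3.2). In several classical nonseparable spaces they can be unit balls (Theorem 3.3), and the spaces with such a ball contain all Banach spaces as 1-complemented subspaces (Theorem 3.4). We know of no earlier example in a Banach space.

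Section 2 reduces the problem to a property of support functionals. Section 3 contains the construction, and Section 4 applies it to set-valued maps.

## 2. HENIG PROPER EFFICIENCY

Throughout, $Y$ is a nonzero real Banach space with closed unit ball $\mathbb B_Y$, and $Y^*$ carries the norm topology. For a nonempty bounded set $A\subset Y$, put
$$\sigma_A(f)=\sup f(A),\qquad f\in Y^*.$$
This function is convex and Lipschitz. A set $K\subset Y^*$ is *total* if no nonzero vector is annihilated by all members of $K$.

An *ordering cone* is a closed pointed convex cone $D\ne\{0\}$. A *base* of $D$ is a convex set $B$ with $D=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$. It need not be bounded. We write
$$D^+=\{\psi\in Y^*:\psi\ge0\text{ on }D\},\qquad D^\Delta(B)=\{\psi\in Y^*:\inf\psi(B)>0\}.$$
A point $y_0\in C$ is *minimal* if $C\cap(y_0-D)=\{y_0\}$.

**Definition 2.1** (see [2, 12]). A point $y_0\in C$ is *Henig efficient* with respect to $B$, written $y_0\in HE[C,B]$, if there is an open ball $U$ centred at $0$ such that
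$$(C-y_0)\cap\big(-\operatorname{int}\operatorname{cone}(B+U)\big)=\emptyset .$$

The relation persists when $U$ shrinks, so this agrees with the definition in [2].

Let $E[C,B]$ be the set of points at which some $\psi\in D^\Delta(B)$ attains its minimum over $C$. The following fact is standard.

**Lemma 2.1.** For every set $C\subset Y$, we have $E[C,B]\subset HE[C,B]$.

**Proof.** Let $\psi\in D^\Delta(B)$ attain its minimum over $C$ at $y_0$. Take a ball $U$ on which $|\psi|<\inf\psi(B)$. Then $\psi$ is nonnegative on $\operatorname{cone}(B+U)$, hence positive on its interior. It is also nonnegative on $C-y_0$. ∎

**Definition 2.2.** A nonempty bounded closed convex set $C\subset Y$ has *total attainment* if there is an open set $O\subset Y^*$ such that:

1. for every $f\in O$, the set of maximizers of $f$ on $C$ is nonempty and weakly compact;
2. $O$ meets every total convex subset of $Y^*$.

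**Proposition 2.1.** Let $C$ have total attainment, with $O$ as above.

(a) For every total convex $K\subset Y^*$, the set $O\cap K$ is dense in $K$.

(b) The set $C$ has a minimal point for every ordering cone.

(c) For every ordering cone $D$ and every base $B$ of $D$,
$$\operatorname{cl}(\operatorname{co}E[C,B]+D)=\operatorname{cl}(C+D).\tag{2.1}$$
In particular, $HE[C,B]\ne\emptyset$.

**Proof.** (a) Let $K_0$ be the intersection of $K$ with an open ball centred at $f_0\in K$. It contains $f_0$ and an initial part of each segment $[f_0,f]$ with $f\in K$. A vector annihilated by $K_0$ is therefore annihilated by $K$. So $K_0$ is total and convex, and it meets $O$.

(b) Since $D$ is closed and pointed, the bipolar theorem shows that $D^+$ is total. Choose $\psi\in D^+\cap(-O)$, and let $Q$ be its set of minimizers on $C$. The sets $Q\cap(y-D)$, $y\in Q$, are nonempty and weakly compact. Hence Zorn's lemma gives a minimal point $y_0$ of $Q$. If $y\in C\cap(y_0-D)$, then $\psi(y)\le\psi(y_0)$. Thus $y\in Q$, and so $y=y_0$.

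(c) Separating $0$ from $\operatorname{cl}B$ gives some $\psi_0\in D^\Delta(B)$. For all $\lambda>0$ we have $D^++\lambda\psi_0\subset D^\Delta(B)$. Thus the convex set $D^\Delta(B)$ is dense in $D^+$, and in particular it is total. By (a), the set $G=D^\Delta(B)\cap(-O)$ is dense in $D^+$.

It follows that $E[C,B]\neq\emptyset$ and that
$$\inf\psi(E[C,B])=\inf\psi(C)$$
for all $\psi\in G$. By continuity, this equality holds for all $\psi\in D^+$. A functional outside $D^+$ is unbounded below on both sides of (2.1). The separation theorem now gives (2.1), and Lemma 2.1 gives the last assertion. ∎

For the usual norm of $c_0(I)$, both (b) and (c) fail.

**Example 2.1.** Let $I$ be infinite, and let $i_1,i_2,\dots\in I$ be distinct. On $c_0(I)$ put
$$\varphi(y)=\sum_k2^{-k}y(i_k),\qquad q(y)=\sum_k2^{-k-1}|y(i_k)|+\sup_{i\notin\{i_1,i_2,\dots\}}|y(i)|,$$
where an empty supremum is $0$. Since $q$ is a continuous norm, $D=\{y:\varphi(y)\ge q(y)\}$ is an ordering cone with base $D\cap\{\varphi=1\}$. Each unit vector $e_{i_k}$ lies in $\operatorname{int}D$. If $\|y\|\le1$, then $\|y-\frac12e_{i_k}\|\le1$ for large $k$. So the unit ball has neither a minimal point nor a Henig efficient point.

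## 3. SETS WITH TOTAL ATTAINMENT

We enlarge a given set $A$ by weakly compact pieces indexed by pairs. Whenever a functional exceeds a certain threshold on one piece, its supremum is decided by finitely many pieces and is therefore attained. The main task is to show that every total convex set contains such a functional.

Enlarging pieces to force attainment is a familiar device in polyhedral renorming (see [13]). The function $L$ below is a variant of Day's norm [14].

Let $\Gamma$ be an infinite set. Call $(e_s)_{s\in\Gamma}$ a *weakly null family* in $Y$ if $0<\|e_s\|\le1$ for all $s$, and
$$u_f:=(|f(e_s)|)_{s\in\Gamma}\in c_0(\Gamma)\quad\text{for every }f\in Y^*.$$
Then $\{e_s:s\in\Gamma\}\cup\{0\}$ is weakly compact. By Krein's theorem, so is its closed absolutely convex hull $M\subset\mathbb B_Y$.

For nonnegative $u\in c_0(\Gamma)$, define
$$L(u)=\sup\Big\{\sum_{i=1}^n2^{-i}u(s_i):n\in\mathbb N,\ s_1,\dots,s_n\in\Gamma\text{ distinct}\Big\}.$$
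For $s\ne t$, let $u^{s,t}$ equal $u(s)+u(t)$ at $s$, equal $0$ at $t$, and agree with $u$ elsewhere. Since $L$ is invariant under permutations, $L(u^{s,t})=L(u^{t,s})$.

**Lemma 3.1.** Let $u\in c_0(\Gamma)$ be nonnegative and let $s\neq t$.

(a) $L(u^{s,t})\le L(u)+\min\{u(s),u(t)\}$.

(b) Suppose that $u(s),u(t)\ge a>0$ and that at most $m$ coordinates of $u$ are $\geq a$. Then $L(u^{s,t})\ge L(u)+2^{-m}a$.

(c) For a weakly null family, there are symmetric weakly compact convex sets $W$ and $W_{s,t}=W_{t,s}$ contained in $2M$ such that
$$\sigma_W(f)=L(u_f),\qquad \sigma_{W_{s,t}}(f)=L(u_f^{s,t})\qquad(f\in Y^*).$$

**Proof.** (a) The function $L$ is 1-Lipschitz for the supremum norm. Moreover, $\|u^{s,t}-u\|_\infty=u(t)$ and $\|u^{t,s}-u\|_\infty=u(s)$.

(b) List the support of $u$ as $s_1,s_2,\dots$ in order of nonincreasing values. Then $L(u)=\sum_i2^{-i}u(s_i)$. By symmetry, we may assume that $s=s_i$ and $t=s_j$ with $i<j\le m$. Using the same list for $u^{s,t}$, we get
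$$L(u^{s,t})\ge L(u)+(2^{-i}-2^{-j})u(t)\ge L(u)+2^{-m}a.$$

(c) Let $W$ be the closed convex hull of all finite sums $\sum_i\pm2^{-i}e_{s_i}$ with distinct $s_i$. Define $W_{s,t}$ in the same way, using $e_s\pm e_t$ for the index $s$ and $0$ for the index $t$. All these sums lie in $2M$. Maximizing over the signs gives the stated support functions, and these determine the sets. ∎

**Definition 3.1.** Let $A\subset Y$ be nonempty, bounded, closed and convex. A *norming scheme for $A$ over $\Gamma$* is a family of nonempty weakly compact convex sets $A_{s,t}\subset A$, indexed by the unordered pairs of distinct elements of $\Gamma$, with the following property. For every family $(f_s)_{s\in\Gamma}$ in $Y^*$ and every map $\nu:\Gamma\to\mathbb N=\{1,2,\dots\}$, there are $s\ne t$ such that $\nu(s)=\nu(t)$ and
$$\sigma_A(g)\le\sigma_{A_{s,t}}(g)+\frac1{\nu(s)}\qquad\text{for all }g\in[f_s,f_t].\tag{3.1}$$

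**Theorem 3.1.** Suppose that $Y$ has a weakly null family indexed by $\Gamma$ and that $A$ has a norming scheme over $\Gamma$. For every $\varepsilon>0$, there is a set $C$ with total attainment such that
$$A\subset C\subset A+2\varepsilon M.$$
If $A$ is symmetric, then $C$ can be taken symmetric.

**Proof.** *Step 1: The sets $C$ and $O$.* If $A$ is symmetric, first replace $A_{s,t}$ by $\operatorname{co}(A_{s,t}\cup -A_{s,t})$. This preserves weak compactness and (3.1). Put
$$C_{s,t}=A_{s,t}+\varepsilon W_{s,t},\qquad C=\operatorname{cl}\operatorname{co}\Big(A\cup\bigcup_{s\ne t}C_{s,t}\Big).$$
Each $C_{s,t}$ is weakly compact and convex. Since $A+2\varepsilon M$ is closed and convex, the required inclusions hold. The set $C$ is symmetric when $A$ is. Define
$$h=\sigma_A+\varepsilon\sigma_W,\qquad O=\{f\in Y^*:\sigma_C(f)>h(f)\}.$$
Both $h$ and $\sigma_C$ are continuous, so $O$ is open.

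*Step 2: Each $f\in O$ has a nonempty weakly compact set of maximizers.* Write $\sigma_C(f)=h(f)+2\eta$ with $\eta>0$. By Lemma 3.1(a),
$$\sigma_{C_{s,t}}(f)\le h(f)+\varepsilon\min\{u_f(s),u_f(t)\}.\tag{3.2}$$
Let $P$ be the set of pairs for which the last term exceeds $\eta$. It is finite, because $u_f\in c_0(\Gamma)$.

Let $R$ be the closed convex hull of $A$ and all the $C_{s,t}$ with $\{s,t\}\notin P$. From (3.2) and $\sigma_A\le h$, we obtain
$$\sigma_R(f)\le\sigma_C(f)-\eta.\tag{3.3}$$
Hence $P\ne\emptyset$. The set
$$Q=\operatorname{co}\bigcup_{\{s,t\}\in P}C_{s,t}$$
is weakly compact, and $C=\operatorname{cl}\operatorname{co}(Q\cup R)$. By (3.3), $\sigma_Q(f)=\sigma_C(f)$, so $f$ attains its supremum on $C$.

Let $y$ be any maximizer. Write it as a norm limit of points $(1-\lambda_n)q_n+\lambda_nr_n$ with $q_n\in Q$, $r_n\in R$ and $\lambda_n\in[0,1]$. By (3.3), the value of $f$ at the $n$th point is at most $\sigma_C(f)-\lambda_n\eta$. Thus $\lambda_n\to0$. Since $C$ is bounded, $q_n\to y$, and so $y\in Q$. The maximizers therefore form a weakly closed subset of $Q$.

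*Step 3: Choice of a pair in a total convex set.* Let $K\subset Y^*$ be total and convex. For every $s\in\Gamma$, totality gives $f_s\in K$ and $k_s\in\mathbb N$ with
$$|f_s(e_s)|\ge3/k_s.$$
Let $m_s\in\mathbb N$ be the number of indices $\gamma$ with $|f_s(e_\gamma)|\ge1/k_s$.

Fix an injection $N:\mathbb N^2\to\mathbb N$ such that $N(k,m)>k4^m/\varepsilon$ for all $k,m$. Apply Definition 3.1 with $\nu(s)=N(k_s,m_s)$. We obtain $s\ne t$ with $k_s=k_t=:k$ and $m_s=m_t=:m$, such that
$$\sigma_{A_{s,t}}(g)>\sigma_A(g)-\frac{\varepsilon}{k4^m}\qquad\text{for all }g\in[f_s,f_t].\tag{3.4}$$

*Step 4: The segment $[f_s,f_t]$ meets $O$.* If $|f_s(e_t)|\ge1/k$, put $g=f_s$. If this fails but $|f_t(e_s)|\ge1/k$, put $g=f_t$. If both fail, put $g=(f_s+f_t)/2$. In every case $g\in K$ and
$$u_g(s)\ge1/k,\qquad u_g(t)\ge1/k.$$
Since $u_g\le\max\{u_{f_s},u_{f_t}\}$, at most $2m$ coordinates of $u_g$ are $\ge 1/k$. Lemma 3.1(b) gives
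$$\sigma_{W_{s,t}}(g)\ge\sigma_W(g)+\frac1{k4^m}.$$
Together with (3.4), this yields
$$\sigma_C(g)\ge\sigma_{A_{s,t}}(g)+\varepsilon\sigma_{W_{s,t}}(g)>h(g).$$
Thus $g\in K\cap O$. ∎

It remains to find norming schemes.

**Lemma 3.2.** Let $\Gamma\subset[0,1]$ be uncountable. Each of the following sets has a norming scheme over $\Gamma$:

(a) $A=S+Q$, where $S$ is a nonempty separable bounded closed convex set and $Q$ is a nonempty weakly compact convex set;

(b) the unit ball $A$ of $c_0(I)$;

(c) the unit ball $A$ of $L_1(\mu)$, where $\mu$ is a probability measure.

**Proof.** In each case we find nonempty weakly compact convex sets $A_1\subset A_2\subset\dots\subset A$ with the following property.

$(*)$ For every $\delta>0$ and every family $(f_s)_{s\in J}$ in $Y^*$ with $J$ uncountable, there are $n\in\mathbb N$ and an infinite set $J'\subset J$ such that $\sigma_A\le\sigma_{A_n}+\delta$ on $[f_s,f_t]$ for all distinct $s,t\in J'$.

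Given such sets, put
$$A_{s,t}=A_{\lceil1/|s-t|\rceil}.$$
Any map $\nu:\Gamma\to\mathbb N$ has a constant value $j$ on some uncountable set $J$. Apply $(*)$ with $\delta=1/j$. The infinite set $J'\subset[0,1]$ contains distinct $s,t$ with $|s-t|<1/n$. Then $A_{s,t}\supset A_n$, which proves (3.1). We now verify $(*)$.

(a) Let $(a_n)$ be dense in $S$, and put $A_n=\operatorname{co}\{a_1,\dots,a_n\}+Q$. The convex sets
$$\{f\in Y^*:\sigma_S(f)\le f(a_n)+\delta\},\qquad n\in\mathbb N,$$
cover $Y^*$, and $\sigma_A\le\sigma_{A_n}+\delta$ on the $n$th set. One of them contains $f_s$ for infinitely many $s$.

(b) Put $A_n=\{y\in A:\sum_i|y(i)|\le n\}$. This closed convex set lies in $n$ times the closed absolutely convex hull of the unit vectors, so it is weakly compact.

Each $f_s\in\ell_1(I)$ is within $\delta/2$ of a functional with at most $k_s$ nonzero coordinates, for some $k_s\in\mathbb N$. Choose an infinite $J'$ on which $k_s$ has a constant value $k$. For $s,t\in J'$, every $g\in[f_s,f_t]$ is within $\delta/2$ of some $g'$ with at most $2k$ nonzero coordinates. Since $\|g'\|=\sigma_{A_{2k}}(g')$, we get $\|g\|\le\sigma_{A_{2k}}(g)+\delta$.

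(c) Put $A_n=\{y\in A:|y|\le n\text{ a.e.}\}$. It is weakly compact by the Dunford–Pettis theorem. For each $f_s\in L_\infty(\mu)$, choose a rational number $r_s>\|f_s\|_\infty-\delta$, a sign $\tau_s$ and $k_s\in\mathbb N$ such that
$$T_s=\{\tau_sf_s\ge r_s\}\quad\text{satisfies}\quad\mu(T_s)\ge1/k_s.$$
Pass to an infinite set of indices on which $(r_s,\tau_s,k_s)$ has a constant value $(r,\tau,k)$.

For any $2k$ of these indices, Bonferroni's inequality shows that the measures of the pairwise intersections sum to at least $1$. So some pair satisfies
$$\mu(T_s\cap T_t)\ge\frac1{2k^2}.$$
By Ramsey's theorem, this inequality holds for all pairs in some infinite set $J'$. For such a pair, the function $y=\tau\mathbf 1_{T_s\cap T_t}/\mu(T_s\cap T_t)$ belongs to $A_{2k^2}$. It satisfies $g(y)\ge r\ge\|g\|_\infty-\delta$ for every $g\in[f_s,f_t]$. ∎

With a larger index set, the separability assumption in (a) can be removed. The proof uses a standard diagonal argument from infinite combinatorics; compare the simultaneous colourings in [15].

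**Lemma 3.3.** Let $\kappa$ be an infinite cardinal. Let $S$ be a nonempty bounded closed convex set with a dense subset $S_0$ of cardinality at most $\kappa$, and let $Q$ be a nonempty weakly compact convex set. Then $S+Q$ has a norming scheme over $\Gamma=\{0,1\}^\kappa$.

**Proof.** Write $S_0\times\mathbb N=\{(a_\alpha,n_\alpha):\alpha<\kappa\}$. For $s\ne t$, let $d(s,t)$ be the first ordinal at which $s$ and $t$ differ, and put
$$A_{s,t}=a_{d(s,t)}+Q.$$
Given $(f_s)$ and $\nu$, choose $\xi(s)<\kappa$ so that
$$n_{\xi(s)}=\nu(s),\qquad\sigma_S(f_s)\le f_s(a_{\xi(s)})+1/\nu(s).$$
By convexity of $\sigma_S$, it suffices to find $s\ne t$ with $\xi(s)=\xi(t)=d(s,t)$.

Suppose there is no such pair. We define $z\in\Gamma$ by recursion. Once $z$ is defined below $\alpha$, let $T_\alpha$ be the set of all $s$ that agree with $z$ below $\alpha$ and satisfy $\xi(s)=\alpha$. By our supposition, all members of $T_\alpha$ take the same value at $\alpha$. Let $z(\alpha)$ be the other value, or $0$ if $T_\alpha$ is empty. Then $z\notin T_\alpha$ for every $\alpha$. But $z\in T_{\xi(z)}$ by definition, a contradiction. ∎

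We can now prove the main results.

**Theorem 3.2.** Let $Y$ contain a nonseparable weakly compact set.

(a) For every nonempty separable bounded closed convex $A\subset Y$ and every $\varepsilon>0$, there is a set $C$ with total attainment such that $A\subset C\subset A+\varepsilon\mathbb B_Y$.

(b) If $Y$ is not reflexive, it contains a symmetric bounded closed convex set $C$ that has total attainment but is not weakly countably compact. In particular, $C$ has a minimal point for every ordering cone, and $HE[C,B]\ne\emptyset$ for every base $B$ of every ordering cone.

**Proof.** Let $Y_0$ be the closed linear span of a nonseparable weakly compact set. By the Amir–Lindenstrauss theorem [16], there is an injective bounded linear operator $T:Y_0^*\to c_0(I)$, for some set $I$, that is weak\*-to-weak continuous. We may assume that $\|T\|\le1$.

The coordinates of $T$ are weak\* continuous, so $(Tf)(i)=f(e_i)$ for some $e_i\in\mathbb B_{Y_0}$. Since $T$ is injective, these vectors span a dense subspace of $Y_0$. Hence uncountably many of them are nonzero. Reindexing $\aleph_1$ of the nonzero ones gives a weakly null family in $Y$ over an uncountable set $\Gamma\subset[0,1]$. Now (a) follows from Lemma 3.2(a), with $Q=\{0\}$, and Theorem 3.1.

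For (b), the Eberlein–Šmulian theorem provides a separable nonreflexive closed subspace $Z\subset Y$. Apply the construction to $A=\mathbb B_Z$. The resulting set $C$ is symmetric. It is not weakly compact, since it contains $\mathbb B_Z$ as a weakly closed subset. By the Eberlein–Šmulian theorem, it is not weakly countably compact either. The last assertion follows from Proposition 2.1. ∎

**Theorem 3.3.** Let $Y$ be one of the following spaces:

(a) $Z\oplus_\infty R$, where $Z$ is separable and $R$ is reflexive and nonseparable;

(b) $c_0(I)$, where $I$ is uncountable;

(c) a nonseparable space $L_1(\mu)$, where $\mu$ is a probability measure.

For every $\varepsilon>0$, there is a norm $|\cdot|$ on $Y$ with
$$(1+\varepsilon)^{-1}\|y\|\le|y|\le\|y\|\qquad(y\in Y)$$
whose unit ball has total attainment.

**Proof.** Each of these spaces is nonseparable and weakly compactly generated. As in the preceding proof, it has a weakly null family over an uncountable set $\Gamma\subset[0,1]$. Its unit ball has a norming scheme over $\Gamma$ by Lemma 3.2. Theorem 3.1 gives a symmetric set $C$ with total attainment and $\mathbb B_Y\subset C\subset(1+\varepsilon)\mathbb B_Y$. Let $|\cdot|$ be the Minkowski functional of $C$. ∎

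Thus, for uncountable $I$, an arbitrarily small change of norm removes the failure in Example 2.1 for all cones at once.

**Theorem 3.4.** For every Banach space $Z$, there are a Hilbert space $H$ and an equivalent norm on $Z\oplus H$ whose unit ball has total attainment. This norm extends the norm of $Z$, and the canonical projection onto $Z$ is contractive.

**Proof.** Let $\kappa$ be an infinite cardinal at least as large as the density character of $Z$. Put $\Gamma=\{0,1\}^\kappa$ and $H=\ell_2(\Gamma)$. The unit vectors of $H$ form a weakly null family with $M\subset\mathbb B_H$. By Lemma 3.3 and Theorem 3.1, there is a symmetric set $C$ with total attainment such that
$$\mathbb B_Z+\mathbb B_H\subset C\subset\mathbb B_Z+2\mathbb B_H.$$
Both $C\cap Z$ and the projection of $C$ onto $Z$ equal $\mathbb B_Z$. The Minkowski functional of $C$ is the required norm. ∎

## 4. CONE-HENIG SUBDIFFERENTIAL

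Let $X$ be a real locally convex space. Let $D\subset Y$ be an ordering cone with a base $B$, and let $p\in\operatorname{int}D$. For $F:X\to2^Y$ and $y_0\in F(x_0)$, the cone-Henig subdifferential of [2] is
$$\partial_HF(x_0,y_0)_p=\Big\{\varphi\in X^*:y_0-\varphi(x_0)p\in HE\Big[\bigcup_{x\in X}(F(x)-\varphi(x)p),B\Big]\Big\}.$$
The map $F$ is *$D$-convex* if $\{(x,y):y\in F(x)+D\}$ is convex. It is *lower semicontinuous at* $(x_0,\hat y)$ if each neighborhood of $\hat y$ meets $F(x)$ for all $x$ near $x_0$.

The existence theorem [2, Theorem 3.1] assumes a bounded base, strict cone-convexity at $x_0$, and a given Henig efficient point of $F(x_0)$. When $F(x_0)$ has total attainment, the usual scalarization argument produces points of subdifferentiability without these assumptions.

**Proposition 4.1.** Let $F$ be $D$-convex and lower semicontinuous at $(x_0,\hat y)$ for some $\hat y\in F(x_0)$. Suppose that $F(x_0)$ has total attainment. Then the set
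$$S=\{y_0\in F(x_0):\partial_HF(x_0,y_0)_p\ne\emptyset\}$$
is nonempty, and $\operatorname{cl}(\operatorname{co}S+D)=\operatorname{cl}(F(x_0)+D)$.

**Proof.** By (2.1), it suffices to show that $E[F(x_0),B]\subset S$. Let $\psi\in D^\Delta(B)$ attain its minimum over $F(x_0)$ at $y_0$. The function $v(x)=\inf\psi(F(x))$ is convex and finite at $x_0$. Lower semicontinuity of $F$ makes it bounded above near $x_0$. Hence $v$ is proper, is continuous at $x_0$, and has a subgradient $\ell\in X^*$ there.

Since $\psi(p)>0$, we may put $\varphi=\ell/\psi(p)$. For $x\in X$ and $y\in F(x)$,
$$\psi(y-\varphi(x)p)\ge v(x)-\ell(x)\ge v(x_0)-\ell(x_0)=\psi(y_0-\varphi(x_0)p).$$
Lemma 2.1 gives $\varphi\in\partial_HF(x_0,y_0)_p$. ∎

## 5. CONCLUDING REMARKS

Theorems 3.2 and 3.3 show that [2, Theorem 2.1] has no converse in general Banach spaces, even for unit balls. By Theorem 3.4, the existence of Henig efficient points of the unit ball for all cones with a base does not exclude any Banach space as a subspace or as a quotient.

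The examples also mark a limit on strengthenings of James' theorem. That theorem gives a functional that does not attain its norm on each of our nonreflexive spaces, but no convex set of such functionals is total. In particular, let $T:Y\to V$ be an injective bounded operator from one of the spaces renormed in Theorems 3.3 and 3.4 into a normed space. For $f\in Y^*$ and $\eta>0$, the convex set $f+\eta T^*(\mathbb B_{V^*})$ is total. Hence $f+T^*g$ attains its norm for some $g$ with $\|g\|\le\eta$.

The construction needs an uncountable weakly null family, so it gives nothing in separable spaces. We have not determined whether the renorming in Theorem 3.3 is possible in every nonseparable weakly compactly generated space.
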